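\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\V}{c\mathbf{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cm}{cm}

\title{A Short Proof that Basis Enumeration Computes the Cosine Measure
of a Finite Positive Spanning Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive spanning sets supply the search directions of many derivative-free
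optimization methods, and the \emph{cosine measure} records how well these
directions cover the space. In 2020, Hare and Jarry-Bolduc showed that the
cosine measure can be computed exactly by testing one unit vector for each
basis contained in the set. In this note, their theorem is deduced from a
single inequality, which compares an arbitrary unit vector with one of the
tested vectors. The inequality gives both the cosine measure and all the
vectors attaining it. Its proof uses only elementary linear algebra, with no
compactness, no small perturbation and no theorem on convex sets.
\end{abstract}

\section{Introduction}

Positive spanning sets go back to the work of Davis in 1954 \cite{Davis}. They
are now a standard tool in derivative-free optimization, where the convergence
analysis of direct search methods depends on their cosine measure \cite{KLT}.

The cosine measure is defined as a minimum over the whole unit sphere. Hare and
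Jarry-Bolduc \cite[Theorem 19]{HJB} proved that it is enough to examine, for
each basis in the set, the unit vector making the same acute angle with all
members of that basis. Their proof starts from a minimizer on the sphere. If
the vectors active there do not span the space, the minimizer is perturbed by a
sufficiently small amount and renormalized, and a lemma on the norms of the
perturbed vectors gives a contradiction. An existence lemma from \cite{Naevdal}
and a uniqueness lemma then identify the minimum. Algorithms for arbitrary
finite sets and for the cosine measure relative to a subspace can be found in
\cite{Regis} and \cite{AHJB}.

Two later papers open other routes to the theorem. Hare and Sun
\cite[Section 3]{HS} show that the polyhedron defined by the inequalities
$d^\top x\leq 1$, with $d$ in the normalized set, is compact, and that
maximizing $\Vert x\Vert^2$ over it is equivalent to the cosine measure
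problem. The theorem then follows because a strictly convex function is
maximized only at vertices, and each vertex is determined by a basis.
Forstater and Strohmer \cite[Lemma 5.1]{FS} use support functions and
separation to identify the cosine measure with the least height of a facet of
the convex hull, so that the theorem follows from the facial structure of
polytopes.

Each of these routes studies the optimum of a nonlinear problem. The proof
below starts instead from an arbitrary unit vector, and the only quantity that
it maximizes is the size of a subset of the given finite set. Its tools are old.
Moving orthogonally to the active vectors is already used in \cite{HJB}. Moving
until one more vector becomes active is the ratio test, as in the textbook
proof that a linear program has a basic optimal solution
\cite[Section 2.6]{BT}. Linear objectives are also used in the heuristic of
\cite[Section 4.5]{HS}. The contribution of this note is the observation that
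one ratio test gives inequality~\eqref{eq:key}, and that this inequality
replaces all the other steps listed above.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:main} recalls the
algorithm and proves that it is exact. Section~\ref{sec:complexity}, which is
not needed for the theorem, counts the operations in the construction used in
the proof. Section~\ref{sec:conclusion} closes with a question.

\section{Preliminaries}\label{sec:prel}

Throughout, $n\geq 1$, the norm on $\R^n$ is Euclidean, and $\one\in\R^n$ is
the vector of ones. A basis $\B$ of $\R^n$ is identified with the invertible
matrix having its members as columns. Its \emph{Gram matrix} is
$\G(\B)=\B^\top\B$.

\begin{definition}[Positive spanning set]
A finite set $\Pe$ of nonzero vectors in $\R^n$ is a positive spanning set of
$\R^n$ if every vector of $\R^n$ is a linear combination of members of $\Pe$
with nonnegative coefficients.
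\end{definition}

\begin{definition}[Cosine measure and cosine vector set]
For a finite positive spanning set $\Pe$ of $\R^n$ and $x\in\R^n$, let
\[
h(x)=\max_{d\in\Pe}\frac{d^\top x}{\Vert d\Vert}.
\]
The cosine measure $\cm(\Pe)$ is the minimum of $h$ over the unit vectors. The
cosine vector set $\V(\Pe)$ is the set of unit vectors attaining this minimum.
\end{definition}

The existence of the minimum will not be assumed, as it comes out of the proof.
Neither definition is affected when each $d$ is replaced by $d/\Vert d\Vert$.
Hence, as in the proof in \cite{HJB}, the members of $\Pe$ are normalized from
now on, so that $h(x)=\max_{d\in\Pe}d^\top x$.

Positive spanning is used only through the following well-known fact:
\begin{equation}\label{eq:pos}
\text{for every $v\neq 0$, some $d\in\Pe$ satisfies $d^\top v>0$.}
\end{equation}
Indeed, writing $v=\sum_{d}\alpha_d d$ with all $\alpha_d\geq 0$ gives
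$\sum_d\alpha_d\,d^\top v=\Vert v\Vert^2>0$.

\section{Main results}\label{sec:main}

The algorithm is recalled first. The inequality is proved next, and the theorem
is then read off from it.

\begin{algo}[Hare and Jarry-Bolduc \cite{HJB}]\label{alg:cm}
The input is a finite positive spanning set $\Pe$ of $\R^n$, with its members
normalized.
\begin{enumerate}
\item For each basis $\B\subset\Pe$, compute
\[
\gamma_\B=\frac{1}{\sqrt{\one^\top\G(\B)^{-1}\one}},\qquad
u_\B=\gamma_\B\,\B^{-\top}\one,\qquad
h(u_\B)=\max_{d\in\Pe}d^\top u_\B .
\]
\item Return the number $m=\min_{\B}h(u_\B)$ and the set
$U=\{u_\B: h(u_\B)=m\}$.
\end{enumerate}
\end{algo}

Note that
$\one^\top\G(\B)^{-1}\one=\one^\top\B^{-1}\B^{-\top}\one
=\Vert\B^{-\top}\one\Vert^2$. Thus $u_\B$ is the unit vector in the direction
of $\B^{-\top}\one$.

\begin{proposition}\label{prop:key}
Let $\Pe$ be a finite positive spanning set of $\R^n$. For every unit vector
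$u$, there is a basis $\B\subset\Pe$ such that
\begin{equation}\label{eq:key}
h(u_\B)\leq (u^\top u_\B)\,h(u).
\end{equation}
\end{proposition}

\begin{proof}
Let $c=h(u)$, which is positive by \eqref{eq:pos}. Consider the vectors $x$
such that
\begin{equation}\label{eq:adm}
u^\top x\geq 1\qquad\text{and}\qquad d^\top x\leq c\quad\text{for all }d\in\Pe.
\end{equation}
The vector $u$ is one of them. Choose one for which the set
$\A(x)=\{d\in\Pe: d^\top x=c\}$ has as many members as possible.

Suppose that $\A(x)$ does not span $\R^n$. Take $v\neq 0$ orthogonal to
$\A(x)$, with its sign chosen so that $u^\top v\geq 0$. By \eqref{eq:pos}, the
number
\begin{equation}\label{eq:ratio}
t=\min\left\{\frac{c-d^\top x}{d^\top v}\;:\;d\in\Pe,\ d^\top v>0\right\}\geq 0
\end{equation}
is well defined, and $x+tv$ satisfies \eqref{eq:adm} by the choice of $v$ and
$t$. The set $\A(x+tv)$ contains $\A(x)$. It also contains a vector $d$
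attaining the minimum in \eqref{eq:ratio}, which is not in $\A(x)$ because
$d^\top v>0$. This contradicts the choice of $x$.

Hence $\A(x)$ contains a basis $\B$. Then $\B^\top x=c\one$ with $c>0$, so
$u_\B=x/\Vert x\Vert$ and
\[
h(u_\B)=\frac{c}{\Vert x\Vert}\leq\frac{u^\top x}{\Vert x\Vert}\,c
=(u^\top u_\B)\,h(u).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every finite positive spanning set $\Pe$ of $\R^n$, Algorithm~\ref{alg:cm}
stops after finitely many steps with $m=\cm(\Pe)$ and $U=\V(\Pe)$.
\end{theorem}

\begin{proof}
The set $\Pe$ contains finitely many bases, and at least one by
Proposition~\ref{prop:key}. So the algorithm stops, and $U$ is a nonempty set
of unit vectors on which $h=m$.

Let $u$ be any unit vector, and take $\B$ from Proposition~\ref{prop:key}.
Since $u^\top u_\B\leq 1$ and $h(u)>0$,
\[
m\leq h(u_\B)\leq (u^\top u_\B)\,h(u)\leq h(u).
\]
Therefore $m=\cm(\Pe)$ and $U\subseteq\V(\Pe)$. If $u\in\V(\Pe)$, then equality
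holds throughout. In that case $h(u_\B)=m$ and $u^\top u_\B=1$, so
$u=u_\B\in U$.
\end{proof}

\section{Complexity}\label{sec:complexity}

If $\Pe$ has $s$ members, Algorithm~\ref{alg:cm} may examine as many as
$\binom{s}{n}$ bases. By contrast, the basis in Proposition~\ref{prop:key} can
be found without any enumeration.

\begin{proposition}\label{prop:cost}
Let $\Pe$ be a positive spanning set of $\R^n$ of size $s$, and let $u$ be a
unit vector. A basis $\B\subset\Pe$ satisfying \eqref{eq:key} can be found in
$n$ iterations of $O(n^3+sn)$ arithmetic operations each.
\end{proposition}

\begin{proof}
Start from $c=h(u)$, $x=u$ and $\B=\emptyset$. While $\B$ has fewer than $n$
members, choose $v\neq 0$ orthogonal to $\B$ with $u^\top v\geq 0$, and compute
$t$ from \eqref{eq:ratio}. Add to $\B$ one vector attaining that minimum, and
replace $x$ by $x+tv$. As before, each iteration preserves \eqref{eq:adm} and
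the inclusion $\B\subseteq\A(x)$. The added vector is not orthogonal to $v$, so
$\B$ remains linearly independent. After $n$ iterations, $\B$ is a basis, and
the last paragraph of the proof of Proposition~\ref{prop:key} gives
\eqref{eq:key}. Gaussian elimination finds $v$ in $O(n^3)$ operations, and the
remaining work is $O(sn)$ per iteration.
\end{proof}

The basis obtained in this way need not be optimal.

\begin{example}[One run does not replace the enumeration]
Let $\Pe=\{e_1,\,e_2,\,-(e_1+e_2)/\sqrt2\}$, where $e_1,e_2$ are the coordinate
vectors of $\R^2$, and let $u=(e_1+e_2)/\sqrt2$. The basis $\B=\{e_1,e_2\}$ has
$u_\B=u$ and $h(u_\B)=\cos(\pi/4)$. For each of the other two bases $\B'$, one
finds $h(u_{\B'})=\cos(3\pi/8)$ and $u^\top u_{\B'}=\cos(5\pi/8)<0$. Hence $\B$
is the only basis satisfying \eqref{eq:key}, although
$\cm(\Pe)=\cos(3\pi/8)<h(u_\B)$.
\end{example}

\section{Conclusion and open directions}\label{sec:conclusion}

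The exactness of the algorithm of Hare and Jarry-Bolduc has been derived from
one ratio test and the Cauchy--Schwarz inequality. The argument covers every
finite positive spanning set in every dimension, and it justifies both outputs
of the algorithm.

Inequality~\eqref{eq:key} also gives information about vectors that are not
optimal. Since $\Vert u-u_\B\Vert^2=2-2u^\top u_\B$ and $h(u_\B)\geq\cm(\Pe)$,
the basis associated with a unit vector $u$ satisfies
\[
\Vert u-u_\B\Vert^2\leq 2\left(1-\frac{\cm(\Pe)}{h(u)}\right).
\]
Thus a nearly optimal unit vector lies near a vector $u_\B$ that is at least as
good, and Proposition~\ref{prop:cost} finds such a vector cheaply. It would be
useful to know for which families of positive spanning sets a short, easily
computed list of starting vectors $u$ is certain to produce an optimal basis.

\end{document}
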